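# The Best Step Sizes for Muon's Polar Update: Finite Termination and a Tight Root-Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

PolarGD is the momentum-free core of Muon. On a matrix quadratic, one well-chosen PolarGD step removes a constant fraction of the loss if the iterate is well conditioned, and all of it if the iterate is orthogonal, whatever the Hessian. We determine how far these one-step facts extend to $N$ steps with the best possible step sizes, for $d\times m$ iterates with $d\le m$. Exactness extends to every starting point: by a Borsuk–Ulam argument, $d(d+1)/2$ steps reach the minimizer for every Hessian. The Hessian-free contraction does not extend. For each $N$ we construct one instance, with a well-conditioned start, on which every choice of $N$ step sizes leaves an $e^{-O(\sqrt N)}$ fraction of the gradient. More precisely, over all dimensions and all Hessians of condition number at most $\kappa$, reducing the spectral norm of the gradient by a factor $\varepsilon$ takes $\Theta(\log(1/\varepsilon)\cdot\log\min\{\kappa,1/\varepsilon\})$ steps. The lower bound allows step sizes that depend on the whole instance, and a preset schedule matches it.

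## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along an approximate polar factor of its momentum. With the momentum removed and the polar factor computed exactly, it becomes PolarGD,
$$X_{k+1}=X_k-\gamma_k\,\mathrm{polar}(\nabla f(X_k)).$$
A slow run of this method may be the fault of the direction or of the step sizes. To judge the direction, one should give it the best step sizes.

Shulgin, Laing, Orvieto and Richtárik (2026) do this for a single step on $f(X)=\frac12\mathrm{tr}(X^\top HX)$. For $X$ of full row rank, their Theorem 1 shows that the step is exact precisely when $XX^\top$ is a multiple of the identity. Their Theorem 3 shows that the step removes at least the fraction
$$\max\left\{\frac{\lambda_{\min}(H)}{\mathrm{tr}(H)},\ \frac{4\kappa(X)}{(1+\kappa(X))^2}\right\}\tag{1}$$
of the loss. The second term does not involve $H$. It would give a Hessian-free linear rate if the iterates stayed well conditioned. They observe, however, that line search destroys this conditioning and that longer steps preserve progress better.

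We therefore optimize all $N$ step sizes jointly and ask two questions. Which starting points can be solved exactly? And how much Hessian-free progress does a well-conditioned *initial* iterate buy?

**Contributions.** We prove three results.

- **Finite termination (Section 3).** Every start can be solved exactly in $d(d+1)/2$ steps, for every Hessian (Theorem 1).
- **A lower bound for all step sizes (Section 4.1).** In high dimension, no step-size rule has a rate better than $e^{-O(N/\log\kappa(H))}$, even from a start near the identity (Theorem 2). Hence no Hessian-free rate is better than $e^{-O(\sqrt N)}$.
- **Tightness (Section 4.2).** A preset schedule attains both rates, with no dependence on the dimension (Theorem 3). This determines the complexity up to a constant factor (Corollary 1).

The table compares these results with the classical ones for gradient descent (GD). Its last two rows are worst cases over all dimensions, from starts with $\kappa(X_0)\le2$.

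| With the best step sizes | GD | PolarGD |
|---|---|---|
| Steps that always suffice for $X_N=0$ | $d$ | $d(d+1)/2$ |
| Steps per digit of accuracy, as $\varepsilon\to0$ | $\Theta(\sqrt\kappa)$ | $\Theta(\log\kappa)$ |
| Gradient reduction for an arbitrary Hessian | $\Theta(N^{-2})$ | $e^{-\Theta(\sqrt N)}$ |

**Related and concurrent work.** The general linear rates for PolarGD in Lau et al. (2025), Shulgin et al. (2026) and Jawanpuria et al. (2026) are at best of the order of the first term in (1). Gonon et al. (2026) and Jawanpuria et al. (2026) show that a constant $\gamma_k$ fails to converge. Ma et al. (2026) obtain condition-number-free rates when the dynamics decouple into scalar recursions, and leave matrix regression open. Our results settle that case for square and wide iterates. Du and Su (2026) prove a lower bound against adaptive step sizes for softmax regression, using that the updates stay in a low-dimensional span. No such restriction holds for a square iterate of full rank.

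Two of our tools come from the last appendix of Shulgin et al.: recursion (2) below, and the collapse of a $2\times2$ iterate in one step, which our hard instance runs backward in block form. Other ideas are classical. Rates of the form $e^{-cN/\log\kappa}$ and $e^{-c\sqrt N}$, and averaging over logarithmic scales, are familiar from rational approximation (Newman, 1964; Beckermann and Townsend, 2017). Geometric parameter cycles and monotone Gramians come from alternating-direction methods (Peaceman and Rachford, 1955; Li and White, 2002).

## 2 Notation and Setup

Let $f(X)=\frac12\mathrm{tr}(X^\top HX)$ with $H\succ0$, $X\in\mathbb R^{d\times m}$ and $d\le m$. An *instance* is a pair $(H,X_0)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\kappa(\cdot)$ for the condition number, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. For symmetric $M$, set $|M|=(M^2)^{1/2}$ and $M_+=(|M|+M)/2$. The letters $c,C$ denote positive absolute constants.

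Factor the gradient as $G_k=HX_k=R_kQ_k$, where $R_k=(G_kG_k^\top)^{1/2}$ and $Q_kQ_k^\top=I_d$. PolarGD sets $X_{k+1}=X_k-\gamma_kQ_k$ with $\gamma_k\ge0$. Since $G_{k+1}=(R_k-\gamma_kH)Q_k$,
$$R_{k+1}=|R_k-\gamma_kH|,\qquad \|G_k\|=\|R_k\|,\qquad 2f(X_k)=\mathrm{tr}(H^{-1}R_k^2).\tag{2}$$

We use two standard inequalities (Bhatia, 1997, Sections VII.5 and X.1). The first holds for symmetric matrices and the second for positive semidefinite ones:
$$\big\||A|-|B|\big\|_{\mathrm F}\le\|A-B\|_{\mathrm F},\qquad \|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}.\tag{3}$$

**Rank-deficient gradients.** If $R_k$ is singular, we allow any $Q_k$ with orthonormal rows in the factorization, as Ma et al. do. Shulgin et al. instead drop the null directions, which we call the *thin convention*. The two conventions agree along full-rank trajectories, and these are typical.

**Lemma 1 (Rank drops are exceptional).** *Fix $H$ and $\gamma_0,\dots,\gamma_{N-1}$. The matrices $R_0\succ0$ for which some $R_k$, $k\le N$, is singular form a null set. So do the corresponding starts $X_0$.*

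## 3 From One-Step to Finite-Step Exactness

GD terminates in $d$ steps if the step sizes are the inverse eigenvalues of $H$. That argument relies on linearity, whereas (2) is nonlinear and changes eigenbasis from step to step. Termination holds nevertheless.

**Theorem 1 (Finite termination).** *Let $N=d(d+1)/2$. For every $H\succ0$ and every $X_0$, there are $\gamma_0,\dots,\gamma_{N-1}\ge0$ with $X_N=0$. For almost every $X_0$, every positive accuracy can also be reached in $N$ steps through full-rank iterates only, and hence under the thin convention.*

The proof is topological. Modulo multiples of $H$, varying the step size deforms the identity map into the even map $E\mapsto|E|$. Each step therefore adds one dimension to an antipodally symmetric family of states. Once this family is large enough, it must contain a multiple of $H$, and from there one step is exact.

The count is optimal for $d=2$. Indeed, $R_2=0$ forces $|R_0-\gamma_0H|=\gamma_1H$, so $R_0$ commutes with $H$. We do not know whether the count is optimal for larger $d$.

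> In a fixed dimension, the best step sizes remove all dependence on the conditioning of both the Hessian and the start. An instance that resists every choice of $N$ step sizes must have dimension growing with $N$.

## 4 Before Termination: The Optimal Rate

If $H$ commutes with $X_0X_0^\top$, each singular value $x$ of the iterate moves to $|x-\gamma_k|$. Halving the step at each iteration then gives the rate $2^{-N}$ for every Hessian and dimension. We now find the exact cost of dropping commutativity.

### 4.1 A Lower Bound for All Step Sizes

**Theorem 2 (One instance defeats all step sizes).** *Let $\kappa\ge2$, $0<\delta\le\frac13$, $N\ge1$, and*
$$\eta=\frac{\delta}{16\kappa^2}\exp\left(-\frac{640\,N}{\log\kappa}\right).$$
*There is a square instance with $\kappa(H)\le\kappa$, $\|X_0-I\|\le\delta$ and $d\le N^2e^{C\log^2\kappa}$ such that, for all $\gamma_0,\dots,\gamma_{N-1}\ge0$,*
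$$\|G_N\|\ge\eta\,\|G_0\|,\qquad f(X_N)\ge\frac{\eta^2}{d\kappa}\,f(X_0).\tag{4}$$
*If the step sizes are fixed before the instance, dimension $d\le\kappa^{1/8}$ suffices. Both statements also hold under the thin convention.*

The theorem covers line search, nuclear-norm scaling, over-relaxation, random steps, and steps computed with full knowledge of $(H,X_0)$.

Taking $\log\kappa=18\sqrt N$ gives the root-exponential barrier
$$\|G_N\|\ge\frac{\delta}{16}\,e^{-72\sqrt N}\,\|G_0\|.$$
For the loss, the same choice gives $f(X_N)\ge\delta^2e^{-O(\sqrt N)}f(X_0)$ against preset steps. Taking $\log\kappa=N^{1/3}$ gives $f(X_N)\ge\delta^2e^{-O(N^{2/3})}f(X_0)$ against all steps. So no rule turns the second term of (1) into a linear rate that depends only on $\kappa(X_0)$.

**How the instance works.** Follow the scalar trajectory that starts at $X_0=I$, and add a perturbation of size $\theta$. The perturbation can shrink only when the scalar trajectory passes within $\theta$ of zero. For a suitable $\theta$, few of these passages matter. We carry the perturbation across each of them with the identity
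$$\left|\begin{pmatrix}0&B\\B&0\end{pmatrix}\right|=\begin{pmatrix}B&0\\0&B\end{pmatrix},\qquad B\succeq0.\tag{5}$$
Before the step, the error $B$ is stored as a coupling to new rows of higher curvature, where it is small relative to the Hessian. The step releases it intact. On average, each use of (5) multiplies $\kappa(H)$ by a constant.

### 4.2 A Matching Schedule

**Theorem 3 (The lower bound is attained).** *Let $2\le\kappa\le\infty$, $0<\varepsilon\le\frac12$ and $r>0$. There is an explicit sequence of*
$$N\le C\log(1/\varepsilon)\,\log\min\{\kappa,1/\varepsilon\}$$
*step sizes, depending only on $(\kappa,\varepsilon,r)$, such that every instance with $\kappa(H)\le\kappa$ and $\|X_0\|\le r$ satisfies*
$$\|G_N\|\le\varepsilon r\|H\|,\qquad f(X_N)\le\tfrac32\,d\,\varepsilon r^2\|H\|.$$

By Lemma 1, the same holds under the thin convention for almost every start. The schedule repeatedly halves the step and restarts (Appendix C). Its constant $C$ is very large, and we use it only to establish the order of the complexity.

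With $r=\|X_0\|$, Theorem 3 gives
$$f(X_N)\le3d\varepsilon\min\{\kappa(H),\kappa(X_0)^2\}\,f(X_0).$$
Both condition numbers in (1) thus enter the step count only through logarithms.

Let $N^\star(\kappa,\varepsilon)$ be the least $N$ such that every instance with $\kappa(H)\le\kappa$ and $\kappa(X_0)\le2$, of any size $d\le m$, admits step sizes with $\|G_N\|\le\varepsilon\|G_0\|$.

**Corollary 1 (Step-size complexity of PolarGD).** *For $2\le\kappa\le\infty$ and $0<\varepsilon\le10^{-4}$,*
$$N^\star(\kappa,\varepsilon)=\Theta\big(\log(1/\varepsilon)\cdot\log\min\{\kappa,1/\varepsilon\}\big).$$
*For the criterion $f(X_N)\le\varepsilon f(X_0)$, the complexity is $\Theta(\log\kappa\cdot\log(1/\varepsilon))$ whenever $\log(1/\varepsilon)\ge C\log^2\kappa$.*

> A well-conditioned start does not remove the Hessian from the rate. With optimal step sizes, each digit of accuracy costs of order $\log\kappa(H)$ steps in the worst case, compared with a constant number in the commuting case.

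## 5 Conclusion

The two one-step properties of PolarGD extend in different ways. Exactness extends to all starts within $d(d+1)/2$ steps. Hessian-free contraction weakens to a root-exponential rate, and no step-size rule improves on that. Three questions remain open: the optimal termination count for $d\ge3$, whether the factor $d$ in the loss bound of Theorem 3 can be removed, and whether momentum changes the complexity.

## Guide to the Proofs

| Result | Appendix |
|---|---|
| Lemma 1 and Theorem 1 | A |
| Theorem 2 | B |
| Theorem 3 and Corollary 1 | C |

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

If $M$ is symmetric with eigenvalues $\mu_i$, the derivative of $M\mapsto M^2$ has eigenvalues $\mu_i+\mu_j$, $i\le j$. Hence $M\mapsto|M|$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. Apply this along (2), starting from the null set of singular matrices. The claim for $X_0$ follows because $X\mapsto(HXX^\top H)^{1/2}$ is a submersion on matrices of full row rank. ∎

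### A.2 Proof of Theorem 1

The case $d=1$ is immediate, so let $d\ge2$.

*Step 1: reachable matrices.* Call a symmetric matrix $E$ *$k$-reachable* if some $k$ nonnegative steps give $R_k\in E+\mathbb RH$. A zero step shows that such an $E$ is also $(k+1)$-reachable.

The matrix $|E+tH|$ is then $(k+1)$-reachable for every real $t$. To see this, write $E+tH=R_k-\gamma H$. If $\gamma\ge0$, take that step. If $\gamma<0$, then $|E+tH|=E+tH$, and a zero step works.

For $t\ge0$ define
$$h_t(E)=|E+tH|-tH.$$
Since $|-E+tH|=|E-tH|$, both $h_t(E)$ and $h_t(-E)$ are $(k+1)$-reachable whenever $E$ is $k$-reachable.

*Step 2: a sequence of chains.* By (3), $\|h_t(E)\|_{\mathrm F}\le\|E\|_{\mathrm F}$. So $h_t$ maps the Frobenius ball of radius $\|R_0\|_{\mathrm F}$ to itself. On this ball, $h_T$ is the identity for some large $T$, and $h_0$ is even.

Work with singular chains in the ball, with coefficients in $\mathbb Z_2$. Let $\iota$ be the chain map induced by $E\mapsto-E$. Let $\mathcal P$ be the prism operator of the homotopy $(h_t)_{0\le t\le T}$ (Hatcher, 2002, proof of Theorem 2.10). Then
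$$\partial\mathcal P+\mathcal P\partial=1+h_0,\qquad h_0(1+\iota)=0,\qquad(1+\iota)^2=0.$$
Let $c_0$ be the point $R_0$, and set $c_{k+1}=\mathcal P(1+\iota)c_k$. By induction,
$$\partial c_{k+1}=(1+h_0)(1+\iota)c_k+\mathcal P(1+\iota)\partial c_k=(1+\iota)c_k.\tag{6}$$
By Step 1, every point in the support of $c_k$ is $k$-reachable.

*Step 3: the chains meet $\mathbb RH$.* This is the homological proof of the Borsuk–Ulam theorem. Put $n=N-1$, and suppose that $0$ is not $n$-reachable. Then $c_0,\dots,c_n$ avoid the line $\mathbb RH$. Project onto the orthogonal complement of this line, which has dimension $n$, and normalize. This map is odd, so we obtain chains in $S^{n-1}$ that still satisfy (6).

Their images $\bar c_k$ in $\mathbb{RP}^{n-1}$ are cycles. The double cover gives the exact sequence
$$0\to C_*(\mathbb{RP}^{n-1};\mathbb Z_2)\to C_*(S^{n-1};\mathbb Z_2)\to C_*(\mathbb{RP}^{n-1};\mathbb Z_2)\to0,$$
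whose first map sends a simplex to the sum of its two lifts (Hatcher, 2002, Section 2.B). By (6), the connecting homomorphism sends $[\bar c_{k+1}]$ to $[\bar c_k]$. Since $[\bar c_0]\ne0$, we get $[\bar c_n]\neq0$. This contradicts $H_n(\mathbb{RP}^{n-1};\mathbb Z_2)=0$.

Hence some $n$ steps give $R_n=\alpha H$, necessarily with $\alpha\ge0$. The step $\gamma_n=\alpha$ then gives $X_N=0$.

*Step 4: full-rank trajectories.* By Lemma 1 and Fubini's theorem, for almost every $X_0$, almost every $\gamma\in[0,\infty)^N$ keeps all iterates of full rank. Such sequences are dense, and $R_N$ is continuous in $\gamma$ by (2). So they reach every positive accuracy. ∎

## B Proof of Theorem 2

In Steps 1–5 the step sizes are fixed.

*Step 1: the scalar trajectory.* Let $s_0=1$ and $s_{k+1}=|s_k-\gamma_k|$. Choose $\tau_k\in\{\pm1\}$ with $s_k-\gamma_k=\tau_ks_{k+1}$. Fix $\theta>0$, to be chosen in Step 4.

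Define signs $\chi_k$, starting from $\chi_0=1$. Call step $k$ a *collision* if $\tau_k\chi_k=-1$ and $s_{k+1}<\theta$. Set $\chi_{k+1}=1$ at a collision, and $\chi_{k+1}=\tau_k\chi_k$ otherwise. Thus $\chi_k=-1$ implies $s_k\ge\theta$.

*Step 2: building the instance backward.* For $k=N,\dots,0$ we construct a diagonal matrix $H_k$ with smallest entry $1$, a symmetric matrix $D_k$, and a number $g_k\in(0,1)$, such that
$$0\prec D_k\preceq(1-g_k)H_k.\tag{7}$$
The matrix $S_k=s_kH_k+\chi_k\theta D_k$ is then positive definite. We also require that $H_{k+1}$ is the leading block of $H_k$, and that
$$|S_k-\gamma_kH_k|=|s_{k+1}H_k+\tau_k\chi_k\theta D_k|$$
is block diagonal with leading block $S_{k+1}$.

Start with the scalars $H_N=1$ and $D_N=g_N=\frac12$, so that $S_N\ge\theta/2$. Write $(H,D,g)$ for the triple at time $k+1$. If step $k$ is not a collision, keep the same triple at time $k$. All requirements then hold.

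At a collision, put $t=s_{k+1}/\theta\in[0,1)$ and $B=tH+D=S_{k+1}/\theta$. Then $0\prec B\preceq2H$. We need $|D_k-tH_k|$ to be block diagonal with leading block $B$, and we use one of two moves.

- **Shift**, if $t\le g^2/16$. Set $H_k=H$, $D_k=D+2tH$ and $g_k=g-2t>0$. Then $D_k-tH_k=B$, and (7) holds.
- **Double**, if $t>g^2/16$. Put $\omega=t(1-t)/2\le\frac18$, and let $\Lambda$ be the power of two in $[4\omega^{-2},8\omega^{-2})$. Note that $\Lambda\ge256$. Set
$$H_k=\begin{pmatrix}H&0\\0&\Lambda H\end{pmatrix},\qquad D_k=tH_k+\begin{pmatrix}0&B\\B&0\end{pmatrix},\qquad g_k=\frac{1-t}{2}.$$

For a doubling, (5) gives $|D_k-tH_k|=B\oplus B$. Also,
$$\|H_k^{-1/2}(D_k-tH_k)H_k^{-1/2}\|\le2/\sqrt\Lambda\le\omega.$$
Since $t-\omega>0$ and $t+\omega\le1-g_k$, condition (7) holds.

*Step 3: the cost in condition number.* Let $\Psi_k=\log\kappa(H_k)+6\log(1/g_k)$, so that $\Psi_N=\log64$.

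A shift has $g_k\ge g(1-\sqrt t/2)$, and hence $\Psi_k-\Psi_{k+1}\le6\sqrt t$. A doubling has $g^2<16t$, and hence
$$e^{\Psi_k-\Psi_{k+1}}=\Lambda\Big(\frac g{g_k}\Big)^6\le\frac{32}{t^2(1-t)^2}\cdot\frac{2^6(16t)^3}{(1-t)^6}=\frac{2^{23}\,t}{(1-t)^8}.$$
Define $\phi(t)=6\sqrt t+\log(1+2^{23}t)-8\log(1-t)$ on $[0,1)$, and $\phi=0$ on $[1,\infty)$. Summing over the steps gives
$$\kappa(H_0)\le64\exp\Big(\sum_{k=1}^N\phi(s_k/\theta)\Big).\tag{8}$$

*Step 4: choosing the scale.* We have
$$\int_0^1\phi(t)\,\frac{dt}{t}\le12+\Big(2+\tfrac12\log^2(2^{23})\Big)+\frac{8\pi^2}{6}<160.$$
Put $\theta_0=\delta/(2\kappa)$ and $L=640N/\log\kappa$. Average the sum in (8) over $\log\theta\in[\log\theta_0-L,\log\theta_0]$. The mean is at most $160N/L=\frac14\log\kappa$. So some $\theta\in[\theta_0e^{-L},\theta_0]$ gives $\kappa(H_0)\le64\kappa^{1/4}$.

If no doubling occurs, then $\kappa(H_0)=1$. Otherwise $\kappa(H_0)\ge256$, so $64\le\kappa(H_0)^{3/4}$. In both cases $\kappa(H_0)\le\kappa$. The number $h$ of doublings therefore satisfies $256^h\le\kappa$, and the dimension is $2^h\le\kappa^{1/8}$.

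*Step 5: a ball of hard starts.* Run (2) with Hessian $H_0$ from $R_0=S_0=H_0+\theta D_0$. By induction, $R_k$ is block diagonal with leading block $S_k$. Thus $\|R_N\|\ge\theta/2$.

Now take any symmetric $R$ with $\|R-S_0\|_{\mathrm F}\le\theta/4$. It is positive definite because $S_0\succeq I$. The start $X_0=H_0^{-1}R$ therefore has $R_0=R$, and
$$\|X_0-I\|\le\theta\kappa+\theta/4\le\delta.$$
By (3), recursion (2) does not increase Frobenius distances. So this start gives $\|G_N\|\ge\theta/4\ge2\kappa\eta$.

Any instance with $I\preceq H\preceq\kappa I$ and $\|X_0-I\|\le\delta$ satisfies
$$\|G_0\|\le2\kappa,\qquad2f(X_0)\le d\|G_0\|^2,\qquad2f(X_N)\ge\|G_N\|^2/\kappa.$$
For such an instance, $\|G_N\|\ge2\kappa\eta$ implies (4). This proves the claim for preset steps. By Lemma 1, we may choose $R$ so that no rank drop occurs, which covers the thin convention.

*Step 6: one instance for all steps.* We approximate all the instances above by a finite list.

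The Hessian $H_0$ is determined by the sequence of exponents $\log_2\Lambda$. These are positive integers with sum at most $\log_2\kappa$, so there are at most $\kappa$ such sequences.

For a fixed sequence, $H_0$ and $D_0$ lie in a fixed linear space $\mathcal W$ of dimension $h+1$. Indeed, a shift stays in the current space. A doubling replaces that space by the span of the new Hessian and of the matrices $\left(\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right)$ with $W$ in the old space.

Round $\theta$ down to the nearest $\theta'=2^{-j}\theta_0$, where $j\ge0$ is an integer. There are at most $2L+2=O(N)$ possible values. Then $S_0=H_0+\theta'W$ with $W\in\mathcal W$ and $\|W\|_{\mathrm F}\le2\kappa^2$. This ball has a $\frac18$-net of size at most $(1+32\kappa^2)^{h+1}$.

We obtain a list of $Ne^{O(\log^2\kappa)}$ triples $(H_0,\theta',\widehat R)$. Every step sequence is served by one of them, in the sense that it has this $H_0$ and $\theta'$, and $\|\widehat R-S_0\|_{\mathrm F}\le\theta'/8$. Discard the triples that serve no sequence, and take the direct sum of the instances $(H_0,H_0^{-1}\widehat R)$.

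The direct sum satisfies $I\preceq H\preceq\kappa I$ and $\|X_0-I\|\le\delta$. Its blocks evolve independently under (2). For every step sequence, Step 5 shows that one block has gradient norm at least $2\kappa\eta$ at time $N$. This proves (4).

*Step 7: the thin convention.* Replace each block by $N+1$ copies, with initial matrices $R$ in the open Frobenius ball of radius $\theta'/8$ around $\widehat R$. Step 5 applies to every copy. Let $p$ be the dimension of this ball.

For fixed $\gamma$, the matrices $R$ that lead to a rank drop form a semialgebraic null set by Lemma 1. That set has dimension at most $p-1$. The condition is jointly semialgebraic in $(R,\gamma)$. So the $(N+1)$-tuples whose members all drop rank for a common $\gamma$ form a set of dimension at most
$$N+(N+1)(p-1)<(N+1)p.$$
Choose the copies outside this set. For every step sequence, some copy of each block then keeps full rank.

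Thin polar factors respect direct sums, so that copy follows (2), and (4) holds again. The total dimension is at most $N^2e^{C\log^2\kappa}$. ∎

## C Proofs for Section 4.2

Rescaling $H$ does not change the iterates, so assume $\|H\|=1$.

**The schedule.** We take $\gamma_{k-1}=s_{k-1}+s_k$, where $s_0=0$ and the *offsets* $s_1,s_2,\dots$ are defined as follows. Put
$$K=2^{36},\qquad J=32K^2,\qquad n=\lceil3\log_2(6/\varepsilon)\rceil.$$
In *epoch* $j=0,\dots,n-1$, let
$$\rho=2^{-j}r,\qquad \ell=\min\{j,\lceil3\log_2\kappa\rceil\},\qquad\xi=2^\ell\rho.$$
The epoch consists of $J$ identical *sweeps*. Each sweep runs through the $\ell+42$ offsets $32\xi,16\xi,\dots,\rho/K$. The total length obeys the bound in Theorem 3, and $s_{k-1}\le2s_k$ for every $k$.

### C.1 A Monotone Gramian

Set $E_k=R_k-s_kH$ and $A_k=(E_{k-1}-s_kH)_+$. By (2), $R_k=|E_{k-1}-s_kH|$. It follows that
$$E_k=2A_k-E_{k-1},\qquad A_kE_{k-1}=A_k(A_k+s_kH),\qquad A_kE_k=A_k(A_k-s_kH).\tag{9}$$
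For every symmetric $F$ that commutes with $A_k$, expanding with (9) gives
$$E_{k-1}FE_{k-1}-E_kFE_k=2s_k(HFA_k+FA_kH).\tag{10}$$
Let $P_k=\int_0^\infty e^{-tH}E_k^2e^{-tH}dt$, the unique solution of $HP_k+P_kH=E_k^2$. Taking $F=I$ in (10) gives
$$P_{k-1}-P_k=2s_kA_k\succeq0.\tag{11}$$

For $\lambda\in\{1,\frac12,\frac14,\dots\}$, the *band* $\lambda$ is the span of the eigenvectors of $H$ with eigenvalues in $(\lambda/2,\lambda]$. We consider only nonzero bands, so $\lambda\ge1/\kappa$. Let $\Pi_\lambda$ be the orthogonal projector onto the band, and put
$$b_\lambda(k)=\big(\lambda\|\Pi_\lambda P_k\Pi_\lambda\|\big)^{1/2}.$$
By (11), $b_\lambda(k)$ is nonincreasing in $k$. The integral and the equation for $P_k$ give, respectively, the two inequalities
$$b_\lambda(k)\le\|\Pi_\lambda E_k\|\le\sqrt2\,b_\lambda(k).\tag{12}$$
In particular, $b_\lambda(k)\le\|\Pi_\lambda HX_0\|\le r\lambda$ for all $k$.

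Say that *level $\rho$ holds* at time $k$ if $b_\lambda(k)\le\rho\lambda^{-2}$ for every band. Once a level holds, it holds at all later times. Level $r$ holds at time $0$.

### C.2 Small Offsets Give Small Moves

**Lemma 2.** *If level $\rho$ holds at time $k-1$, then*
$$\|E_k-A_k\|=\|A_k-E_{k-1}\|\le8\nu_k,\qquad\text{where }\nu_k=\rho^{1/3}s_k^{2/3}.$$

*Proof.* The equality follows from (9). Write $s=s_k$ and $\nu=\nu_k$, and let $\Pi$ be the sum of the $\Pi_\lambda$ with $\lambda>\nu/s$. Split
$$M:=E_{k-1}-sH=E'-B,\qquad B=sH\Pi,\qquad E'=E_{k-1}-sH(I-\Pi).$$
Then $\|E'-E_{k-1}\|\le\nu$. By (12),
$$\big\|B|E'|\big\|=\|BE'\|=\|BE_{k-1}\|\le\sqrt2\,s\rho\sum_{\lambda>\nu/s}\lambda^{-1}\le3\nu^2.$$
Hence $\|M^2-(|E'|+B)^2\|\le12\nu^2$. Inequality (3) gives $\big\||M|-|E'|-B\big\|\le4\nu$, and therefore $\|A_k-E'_+\|\le2\nu$.

It remains to bound the negative part of $E'$. Since $E_{k-1}\succeq-s_{k-1}H\succeq-2sH$, we have $E'\succeq-2B-3\nu I$. Suppose $E'v=-\mu v$ with $\|v\|=1$ and $\mu>0$. Then $\mu\le2v^\top Bv+3\nu$, while $\mu\,v^\top Bv\le\|BE'\|\le3\nu^2$. So $\mu^2\le6\nu^2+3\nu\mu$, which gives $\mu\le5\nu$. The three errors add up to at most $8\nu$. ∎

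### C.3 One Epoch Halves the Level

**Lemma 3.** *If level $\rho=2^{-j}r$ holds at the start of epoch $j$, then level $\rho/2$ holds at its end.*

*Proof.* *Step 1: each sweep starts with $A_k=0$.* Throughout the epoch, $b_\lambda\le\min\{r,\kappa^3\rho\}\lambda\le\xi\lambda$. By (12), for $\lambda'\le\lambda$ the $(\lambda,\lambda')$ block of $H^{-1/2}E_kH^{-1/2}$ has norm at most $2\sqrt2\,\xi\sqrt{\lambda'/\lambda}$. Each row of block norms sums to at most $17\xi$, so $E_k\preceq17\xi H$. The first offset of a sweep is $32\xi$. Hence $A_a=0$ at the first index $a$ of every sweep.

*Step 2: choosing a sweep.* Fix a band $\lambda$, and put $\beta=\rho\lambda^{-2}$. If $32\xi\lambda\le\beta$, then $b_\lambda\le\beta/32$ already, so assume $32\xi\lambda>\beta$. Fix a unit vector $x$ in the band. By (11), it suffices to find an index $z$ in the epoch with $\lambda x^\top P_zx\le\beta^2/4$.

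Define
$$\Gamma=\lambda\int_0^\infty e^{-tH}xx^\top e^{-tH}dt,\qquad W=\Gamma+\lambda^{-2}H\Gamma H,\qquad\Omega_k=E_k\Gamma E_k.$$
These matrices are positive semidefinite. Both $\Gamma$ and $W$ are supported on the band, with $\mathrm{tr}\,\Gamma\le1$ and $\mathrm{tr}\,W\le2$. Moreover,
$$H\Gamma+\Gamma H=\lambda xx^\top,\qquad\mathrm{tr}\,\Omega_k=\lambda x^\top P_kx\le\beta^2.$$

Put $u_k=\lambda s_k$ and
$$w_k=2u_k\langle A_k,W\rangle=\lambda\langle P_{k-1}-P_k,W\rangle\ge0.$$
Over the epoch, the $w_k$ sum to at most $2\beta^2$. Choose a sweep in which they sum to at most $2\beta^2/J$, and let $a$ be its first index. Let $z$ be its first index with $u_z\le\beta/K$, which exists because the last offset is $\rho/K$. Since $u_a>\beta$, we have $u_z>\beta/(2K)$. Note also that $\nu_k=\beta^{1/3}u_k^{2/3}$.

*Step 3: the large eigenvalues of $A_k$.* For $a\le k\le z$, let
$$y_k=\max\{u_k,K\beta\},\qquad F_k=A_k(A_k+y_kI)^{-1},\qquad\psi_k=\langle F_k,\Omega_k\rangle.$$
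By Step 1, $\psi_a=0$. Pairing (10) with $\Gamma$ gives
$$\langle F_{k+1},\Omega_k-\Omega_{k+1}\rangle=2u_{k+1}\,x^\top F_{k+1}A_{k+1}x\ge0.$$
With $\widetilde F=A_k(A_k+y_{k+1}I)^{-1}$, it follows that
$$\psi_{k+1}-\psi_k\le\langle F_{k+1}-\widetilde F,\Omega_k\rangle+\langle\widetilde F-F_k,\Omega_k\rangle.\tag{13}$$

For the first term in (13), the resolvent identity and Lemma 2 give
$$\|F_{k+1}-\widetilde F\|\le\|A_{k+1}-A_k\|/y_{k+1}\le32\nu_k/y_k.$$
With $q_k=u_k/(K\beta)$, we have $\nu_k/y_k=K^{-1/3}\min\{q_k^{-1/3},q_k^{2/3}\}$. The $q_k$ halve at each step, so these ratios sum to at most $8K^{-1/3}$. The first terms therefore total at most $256K^{-1/3}\beta^2=\beta^2/16$.

The second term in (13) vanishes unless $y_k=u_k$. In that case $y_{k+1}\ge u_k/2$ gives
$$\widetilde F-F_k\preceq Z:=u_kA_k(A_k+u_kI)^{-2}.$$
By (9),
$$E_kZE_k=(A_k-s_kH)Z(A_k-s_kH)\preceq2A_kZA_k+2s_k^2HZH\preceq2u_k\big(A_k+\lambda^{-2}HA_kH\big).$$
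Pairing with $\Gamma$ shows that the second term is at most $w_k$. Altogether,
$$\psi_z\le\sum_{a\le k<z}w_k+\beta^2/16.$$

*Step 4: the remaining eigenvalues.* By Lemma 2, $E_z=A_z+\Xi$ with $\|\Xi\|\le8\nu_z$. Hence $\Omega_z\preceq2A_z\Gamma A_z+2\,\Xi\Gamma\Xi$. We also have
$$A_z(I-F_z)A_z\preceq y_zA_z,\qquad y_z=K\beta<2K^2u_z,\qquad\nu_z^2\le K^{-4/3}\beta^2.$$
Therefore
$$\langle I-F_z,\Omega_z\rangle\le2y_z\langle A_z,\Gamma\rangle+128\nu_z^2\le2K^2w_z+\beta^2/16.$$
Adding the bound from Step 3,
$$\lambda x^\top P_zx=\mathrm{tr}\,\Omega_z\le\frac{4K^2\beta^2}{J}+\frac{\beta^2}{8}=\frac{\beta^2}{4}.\qquad∎$$

### C.4 Proof of Theorem 3

After $n$ epochs, level $2^{-n}r$ holds and $s_N=2^{1-n}r/K$. Use (12), and split the sum at $\lambda=2^{-n/3}$:
$$\|G_N\|\le s_N+\sqrt2\,r\sum_\lambda\min\{\lambda,2^{-n}\lambda^{-2}\}\le6r\,2^{-n/3}\le\varepsilon r.$$
Let $v_i$ be an orthonormal eigenbasis of $H$, with eigenvalues $\mu_i$. The bound $b_\lambda\le r\lambda$ gives $\|R_Nv_i\|/\mu_i\le s_N+2\sqrt2\,r\le3r$. Hence
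$$2f(X_N)=\sum_i\|R_Nv_i\|^2/\mu_i\le3d\,\varepsilon r^2.\qquad∎$$

### C.5 Proof of Corollary 1

*Upper bounds.* Apply Theorem 3 with $r=\|X_0\|$ and accuracy $\varepsilon'$. Since $\sigma_{\min}(X_0)\ge r/2$, we get $\|G_N\|\le2\varepsilon'\|G_0\|$. We also have $\|X_N\|\le\kappa\varepsilon'r$, so $f(X_N)\le(2\kappa\varepsilon')^2f(X_0)$. Take $\varepsilon'=\varepsilon/2$ for the gradient and $\varepsilon'=\sqrt\varepsilon/(2\kappa)$ for the loss.

*Lower bounds.* Take $\delta=\frac13$ in Theorem 2, so that $\kappa(X_0)\le2$. For the gradient, apply the theorem with $\kappa'=\min\{\kappa,\varepsilon^{-1/4}\}$. If $N$ steps suffice, then
$$\varepsilon\ge\frac{\sqrt\varepsilon}{48}\,e^{-640N/\log\kappa'}.$$
For $\varepsilon\le10^{-4}$, this gives $N\ge c\log\kappa'\cdot\log(1/\varepsilon)$.

For the loss, combine (4), the bound on $d$, and the inequality $N\le e^{N/\log\kappa}\log\kappa$. If $N$ steps suffice, then
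$$\log(1/\varepsilon)\le C'\log^2\kappa+\frac{1282\,N}{\log\kappa}$$
for an absolute constant $C'$. The claim follows once $\log(1/\varepsilon)\ge2C'\log^2\kappa$. ∎
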